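# Kolmogorov-Arnold Networks and the Method of Sieves: the Exact Price of Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much serial dependence costs in nonparametric regression. For any bounded class of functions that agree at one point, and any sequence of β-mixing coefficients, one formula gives the minimax sample size up to logarithms. If the entropy at scale $a$ is of order $a^{-p}$ and the coefficients decay like $j^{-\xi}$, the resulting $L^2$ rate is $n^{-1/\kappa}$, where
$$\kappa=\max\{2+p,\;1+p+1/\xi,\;2+2/\xi\}.$$
Sieve least squares attains this rate. For sparse Kolmogorov-Arnold networks (KANs) whose edges have $r$ derivatives, the i.i.d. rate survives when $\xi>2r$ and fails when $\xi<2r$. Below this threshold the optimal exponent depends on the dimension even for uniformly distributed covariates, and we find it exactly over regular designs. The proofs rest on an exact decomposition of a mixing empirical process into sparse layers of independent terms. We also obtain root-$n$ Double/Debiased Machine Learning without sample splitting for every $\xi>1$.

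**Keywords:** Absolute regularity, curse of dimensionality, double/debiased machine learning, empirical processes, Kolmogorov-Arnold networks, minimax rates, sieve estimation, time series.

**JEL classification:** C14, C22, C45.

## 1 Introduction

Flexible estimators are routinely fitted to economic time series, while their optimal rates are understood mainly for independent data. Abdurahman (2026) proposes KAN sieves as a way to handle many covariates and serial dependence together. That paper argues for a dimension-free $o_P(n^{-1/4})$ rate when the β-mixing coefficients are $O(j^{-\xi})$ with $\xi>2$.

This leaves the actual rate open. With independent observations, a KAN with $r$ derivatives on each edge is estimable at the univariate rate $n^{-r/(2r+1)}$. Under polynomial mixing, the available general bounds are slower. It has been unclear whether the loss comes from the proofs, the estimator or the data.

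We answer this question for general function classes. Theorem 3 gives the counterpart, for mixing data, of the classical equation $n\epsilon^2\asymp H(\epsilon)$ between sample size, accuracy and entropy. It covers every mixing rate, including non-summable ones. No single effective sample size describes the answer, because each time scale interacts with the entropy at a different resolution.

For KANs there are three consequences. The $o_P(n^{-1/4})$ rate is attainable over all designs exactly when $\xi>1$. The univariate rate has the higher threshold $\xi=2r$. Between these thresholds the dimension returns to the exponent, which does not happen for additive models with a uniform design.

### 1.1 Related Literature

For independent data, Yang and Barron (1999) characterize minimax rates by entropy. Rakhlin et al. (2017) treat unknown designs, and we borrow their device of building a net on a separate part of the sample. Horowitz and Mammen (2007) obtain the univariate rate for nested additive models. Liu, Chatzi and Lai (2025) obtain it, up to a logarithm, for spline sieves based on the architecture of Liu et al. (2024).

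The usual tool for dependent data is blocking (Yu, 1994). It costs only logarithms under exponential mixing, the setting of recent work on networks such as Kohler et al. (2026). Under polynomial mixing it replaces $n$ by about $n^{\xi/(\xi+1)}$.

Doukhan et al. (1995) instead chain in a norm adapted to the dependence. For $p<2$ and $\xi>1$, bounding that norm by $\epsilon^{1-1/\xi}$ on an $L^2$ ball of radius $\epsilon$ leads to the exponent $2+p+(2-p)/\xi$, which is strictly larger than $\kappa$. The closest work is Deb and Mukherjee (2024), who prove maximal inequalities under both short and long memory. Their boundary $p=1+1/\xi$ is where the last two terms in $\kappa$ cross.

Rates of i.i.d. type are known under further conditions on the criterion, the design or the class (Chen and Shen, 1998; Baraud et al., 2001; Ziemann et al., 2024). We know of no earlier matching bounds for general classes and general β-mixing rates.

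Our upper bounds use the maximal coupling of Goldstein (1979), which Rio (1998) applied to empirical processes. Recursive dyadic decoupling appears in Merlevède et al. (2011). The new step is to sort coupling failures by their length and chain each length separately. Our lower bounds use repeated observations, as do Doukhan et al. (1994) and Nagaraj et al. (2020). We arrange for the repetitions to carry the entire signal.

Section 2 sets out the estimator and assumptions. Section 3 states the results, Section 4 evaluates them for cubic splines, and Section 5 concludes. Proofs are in the Appendix.

## 2 Sieve Kolmogorov-Arnold Networks

Let $Z_t=(Y_t,X_t)$ be a strictly stationary process in a Polish space, observed for $t=1,\dots,n$, with $n\ge3$. Write $P$ for the law of $Z_t$ and $P_n$ for the empirical measure. The *design* $\mu$ is the law of $X_t$, and $\|\cdot\|$ is the $L_2(\mu)$ norm.

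The β-mixing coefficient at lag $j$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge j}$ and the product of their laws. Function classes are countable or separable in the supremum norm. Constants $c,C>0$ may change between lines and depend only on fixed model parameters.

**Definition 1 (Entropy Bound):** A nonincreasing function $H:(0,1]\to[0,\infty)$ is an entropy bound for a class if the following holds for every $a$ and every set $S$ of at most $2n$ points in the support. The class can be split into at most $e^{H(a)}$ parts so that functions in the same part differ by at most $a$ on $S$.

Supremum-norm entropy at radius $a/2$ is one such bound.

### 2.1 Sieve Extremum Estimator

Given a sieve $\Theta_n$ and a criterion $l$, we estimate the target $f_0$ by
$$\hat f_n\in\arg\max_{f\in\Theta_n}\frac1n\sum_{t=1}^n l(Z_t,f).\tag{1}$$

A *lower bound* of $\epsilon$ means that every estimator has error at least $\epsilon$, with probability at least $1/4$, under some process in the model. We call $\epsilon_n$ the *minimax rate* if $c\epsilon_n$ is a lower bound and some estimator has error $O_P(\epsilon_n)$ uniformly over the model.

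### 2.2 Sieve KAN Architecture

Fix integers $r,s\ge1$ and $k\ge2$, and a constant $B\ge1$. For $d\ge k$, let $\mathcal F_{\rm KAN}$ consist of the functions $f:[0,1]^d\to[-\frac12,\frac12]$ of the form
$$f(x)=\sum_{i=1}^{s}\Phi_i\Big(\sum_{j\in\mathcal J}\phi_{ij}(x_j)\Big),\qquad|\mathcal J|=k.\tag{2}$$
The edges $\phi_{ij}:[0,1]\to\mathbb R$ and $\Phi_i:\mathbb R\to\mathbb R$, and their weak derivatives up to order $r$, are bounded by $B$. The set $\mathcal J$ is unknown.

The sieve $\mathcal K_n$ consists of the networks (2) with $|f|\le1$ whose edges are splines of degree $r$ and mesh $1/G_n$. Their derivatives obey the same bounds with $B$ replaced by a sufficiently large fixed multiple. Any $G_n\ge n^{1/(2r+1)}$ is allowed, so the estimator needs no knowledge of the mixing rate. Sparsity is imposed as a constraint here, whereas Abdurahman (2026) uses a Group Lasso penalty.

The network is Lipschitz in its edges, and there are at most $d^k$ choices of $\mathcal J$. The univariate approximation and entropy theorems (DeVore and Lorentz, 1993; Kolmogorov and Tikhomirov, 1959) therefore give
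$$\inf_{f\in\mathcal K_n}\|f-f_0\|\le CG_n^{-r},\qquad H(a)=C(a^{-1/r}+\log d),\tag{3}$$
where $f_0\in\mathcal F_{\rm KAN}$ and $H$ is an entropy bound for $\mathcal K_n\cup\{f_0\}$.

### 2.3 Key Parameters and Model Assumptions

**M.1(a):** The mixing coefficient at lag $j$ is at most $\beta(j)$, where $\beta$ is nonincreasing, $\beta(1)=1$ and $\beta(j)\to0$.

**M.1(b):** M.1(a) holds with $\beta(j)=\min\{1,\beta_0j^{-\xi}\}$ for some $\beta_0\ge1$ and $\xi>0$.

**M.2:** All $f,f'\in\Theta_n\cup\{f_0\}$ are bounded by 1 and satisfy
$$|l(z,f)-l(z,f')|\le C|f(x)-f'(x)|,\qquad c\|f-f_0\|^2\le P\{l(\cdot,f_0)-l(\cdot,f)\}\le C\|f-f_0\|^2.$$

**M.3 (Regression over $\mathcal F$):** The functions in $\mathcal F$ take values in $[-\frac12,\frac12]$, $|Y_t|\le1$, and $f_0=E[Y_t\mid X_t=\cdot\,]\in\mathcal F$. The criterion is $l(z,f)=-(y-f(x))^2$.

**M.4 (Regular Design):** The design has a density bounded by $C_0\ge2$. Every ball of radius $h\le1$ centered in its support has mass at least $c_0h^d$, where $c_0>0$ is fixed and sufficiently small in terms of $d$.

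Assumption M.3 implies M.2 for any sieve bounded by 1. Assumption M.2 also covers quantile regression when the conditional density is bounded above and below on $[-1,1]$. Assumption M.4 is a form of the strong density condition of Audibert and Tsybakov (2007). Designs are unrestricted unless stated otherwise.

Our key parameter is a sample size. For $0<\epsilon\le1$, let $\mathcal T_\epsilon$ be the set of pairs $(q,a)$, with $q$ a positive integer, such that
$$\beta(q)\ge\epsilon^2,\qquad\max\Big\{\epsilon,\frac{\epsilon^2}{\beta(q)}\Big\}\le a\le a_q:=\frac{\epsilon}{\sqrt{\beta(q)}}.$$
Define
$$w(q,a)=\frac{q\,\beta(q)\,a^2H(a)}{\epsilon^4},\qquad N_H(\epsilon)=\sup_{(q,a)\in\mathcal T_\epsilon}w(q,a).\tag{4}$$

The pair $(1,\epsilon)$ gives the i.i.d. value $H(\epsilon)/\epsilon^2$. To interpret the other pairs, consider an error of amplitude $a$ on a set of mass $\pi=\epsilon^2/a^2$. Mixing permits a fraction $\beta(q)$ of the sample to arrive in runs of $q$ identical observations. The constraints say that $\pi a\le\beta(q)\le\pi\le1$, so the runs fit inside the set and can carry the whole signal. There are $n\beta(q)/q$ runs, each with signal $\pi a/\beta(q)$. Their total information equals $H(a)$ when $n=w(q,a)$.

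## 3 Theoretical Results

### 3.1 Convergence Rates

**Theorem 1 (Maximal Inequality):** Assume M.1(a), and let $0<\epsilon\le\min\{\delta,1\}$. Let $\mathcal G$ contain the zero function and have entropy bound $H$. Suppose that $|g|\le\frac12$ and $Pg^2\le\delta^2$ for all $g\in\mathcal G$. For any choice of $u_q\in[0,a_q]$,
$$
\begin{aligned}
E\sup_{g\in\mathcal G}|(P_n-P)g|\le{}&C\sum_{q:\,\beta(q)<\epsilon^2}\beta(q)\\
&+C\sum_{q:\,\beta(q)\ge\epsilon^2}\Bigg[\beta(q)u_q+\epsilon\delta\sum_{u_q\le a\le a_q}\sqrt{\frac{w(q,a)}n}+\sum_{a_q\le a\le1}\frac{qH(a)}n\Bigg].
\end{aligned}\tag{5}
$$
Here $q$ runs over the powers of two in $[1,n]$, $a$ runs over $\{2^ia_q:i\in\mathbb Z\}$, and $C$ is universal.

The proof writes the empirical process as a sum of layers, each with independent terms. Theorem 1 then gives a rate for any sieve.

**Theorem 2 (Sieve Estimation Error):** Assume M.1(a) and M.2, and let $H$ be an entropy bound for $\Theta_n\cup\{f_0\}$. Suppose that $1/n\le\epsilon\le1$ and
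$$N_H(\epsilon)\le n,\qquad\int_0^\epsilon\sqrt{H(a)}\,da\le C\epsilon\sqrt{H(\epsilon)}.\tag{6}$$
Then, uniformly over processes satisfying these conditions,
$$\|\hat f_n-f_0\|=O_P\Big(\epsilon\log^2n+\inf_{f\in\Theta_n}\|f-f_0\|\Big).$$

The integral condition holds whenever $H$ is constant below $\epsilon$, as it may be taken to be for an $\epsilon$-net. The next theorem shows that the condition on $N_H$ cannot be avoided.

Recall that the fat-shattering dimension $\mathrm{fat}(a)$ of $\mathcal F$ is the largest number of points $x_i$, with levels $y_i$, such that every sign pattern $\sigma$ is realized by some $f\in\mathcal F$ with $\sigma_i(f(x_i)-y_i)\ge a$ for all $i$.

**Theorem 3 (Minimax Sample Size under Mixing):** Let $\mathcal F$ be any class whose members all agree at some point. Consider the model given by M.1(a) and M.3, and put $\Lambda=\log(e/\epsilon)$. There are universal constants $c,C$ such that:

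(i) If $n\ge CN_{\rm fat}(\epsilon)\log^2n$, a sieve least squares estimator has error at most $C\epsilon\log^2n$ with probability at least $4/5$, under every process in the model.

(ii) If $n\le cN_{\rm fat}(\epsilon)/\Lambda$, then $c\epsilon/\Lambda$ is a lower bound.

Only (ii) uses the common point, which lets the design place mass where the data are uninformative. Some such condition is needed: for the class of constants, the sample mean converges at rate $n^{-1/2}$ under any summable mixing rate.

In the polynomial case the logarithms can be removed.

**Corollary 1 (Three Regimes):** Let $\mathcal F$ be the ball of radius $1/2$ in the Hölder space of order $r>0$ on $[0,1]^d$, and put $p=d/r$. Under M.1(b) and M.3, the minimax rate is $n^{-1/\kappa}$, where
$$\kappa=\max\{2+p,\;1+p+1/\xi,\;2+2/\xi\}.$$
If the maximum is attained more than once, the upper bound carries a factor $\log^2n$. The upper bound is attained by least squares over a net, and holds for every class with supremum-norm entropy $O(a^{-p})$.

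Thus the i.i.d. exponent survives exactly when $\xi\ge\max\{1,2/p\}$. We now turn to KANs.

**Theorem 4 (Sieve KAN Convergence Rate):** Assume M.1(b) and M.3 with $\mathcal F=\mathcal F_{\rm KAN}$ and $\log d\le n$. If $\xi\ne2r$, the minimax rate satisfies
$$\epsilon_n^2=\max\Big\{n^{-\frac{2r}{2r+1}},\ \Big(\frac{\log d}{n}\Big)^{\frac{\xi}{\xi+1}}\Big\},\tag{7}$$
and (1) with $\Theta_n=\mathcal K_n$ attains it. If $\xi=2r$, the upper bound carries a factor $\log n$. The lower bound holds even when each covariate is uniform on $[0,1]$.

For $d$ polynomial in $n$, the rate is $o(n^{-1/4})$ exactly when $\xi>1$. Uniform marginals, which CDF normalization is meant to produce, do not improve it.

A regular joint distribution does help, by an amount that depends on the dimension. Write
$$\gamma(x,y)=\frac{2r+x}{2r+x+x/\xi+y}.$$

**Theorem 5 (Return of the Dimension):** In the setting of Theorem 4, let $d=k$ be fixed and $1\le\xi<2r$.

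(i) Under M.4, the squared minimax rate is, up to a power of $\log n$,
$$n^{-\gamma(d-1,1)}=n^{-\frac{2r+d-1}{2r+d+(d-1)/\xi}}.$$
The same sieve KAN estimator attains it.

(ii) If the design is known to be uniform on $[0,1]^d$, then $cn^{-\gamma(d-1,1/r)/2}$ is a lower bound. When $s\ge2$, so is $cn^{-\gamma(1/r,1)/2}$.

We have $\gamma(1/r,1)<2r/(2r+1)$ exactly when $\xi<2r$. Two units and two uniform covariates are therefore enough to lose the i.i.d. rate.

For the uniform design, (i) shows that the optimal exponent exceeds $\xi/(\xi+1)$ in every dimension, while (ii) shows that it tends to $\xi/(\xi+1)$ as $d\to\infty$. It therefore depends on $d$. When $r=1$, the two parts determine it exactly.

**Remark:** Additive models behave differently. Under the uniform design, an additive function of norm at most $\delta$ has centered components of norm at most $\delta$. The local entropy bound (13) in the Appendix then holds with $d=1$ in the exponent. The proof of Theorem 5(i) gives an additive sieve the i.i.d. rate, up to logarithms, for every $\xi\ge1$.

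### 3.2 Double/Debiased Machine Learning

Abdurahman (2026) applies the method of Chernozhukov et al. (2018) to independent data and leaves time series for future work. Consider
$$Y_t=\alpha_0D_t+g_0(W_t)+U_t,\qquad D_t=m_0(W_t)+V_t,$$
with $E[U_t\mid D_t,W_t]=0$ and $E[V_t\mid W_t]=0$. Put $\ell_0=\alpha_0m_0+g_0$. Fit $\hat m$ and $\hat\ell$ over $\mathcal K_n$ by regressing $D_t$ and $Y_t$ on $W_t$ in the full sample, and set
$$\hat\alpha=\frac{\sum_t(D_t-\hat m(W_t))(Y_t-\hat\ell(W_t))}{\sum_t(D_t-\hat m(W_t))^2}.$$

**Corollary 2 (DML Estimation):** Let $(Y_t,D_t,W_t)$ satisfy M.1(b), with $|Y_t|,|D_t|\le1$, $m_0,\ell_0\in\mathcal F_{\rm KAN}$ and $d=O(n^\zeta)$. Suppose that $\alpha_0$ and the law of the process $(U_t,V_t)$ do not change with $n$, and that $EV_t^2>0$. If $\xi>1$, then
$$\sqrt n(\hat\alpha-\alpha_0)\rightsquigarrow N\Big(0,\ (EV_0^2)^{-2}\sum_{t\in\mathbb Z}E[U_0V_0U_tV_t]\Big).$$
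If $\xi<1$, no estimator of $\alpha_0$ is uniformly root-$n$ consistent.

## 4 Results

Table 1 evaluates the formulas for cubic splines ($r=3$) and $\xi=3$, a mixing rate allowed by Abdurahman (2026). An entry $\gamma$ means squared error $n^{-\gamma}$, up to logarithms.

**Table 1: Optimal Exponents for Sieve KANs ($s\ge2$, $k=d$)**

| Model | $d=2$ | $d=10$ | $d=30$ | $d=100$ |
|---|---|---|---|---|
| Independent data | 0.857 | 0.857 | 0.857 | 0.857 |
| Mixing, uniform design (range) | 0.840–0.851 | 0.789–0.818 | 0.766–0.778 | 0.755–0.759 |
| Mixing, regular designs | 0.840 | 0.789 | 0.766 | 0.755 |
| Mixing, all designs | 0.750 | 0.750 | 0.750 | 0.750 |

Substituting the blocking sample size $n^{3/4}$ into the i.i.d. rate gives 0.643, which overstates the cost of dependence. On the other hand, with 30 relevant covariates even the uniform design is close to the worst case.

## 5 Conclusion

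Formula (4) determines the minimax cost of β-mixing in bounded regression, and the method of sieves attains it up to logarithms. For KANs, semiparametric inference needs only $\xi>1$, while the univariate rate has threshold $\xi=2r$.

We have not determined the logarithmic factors at the phase boundaries, or the exact exponent for the uniform design when $r>1$. The results concern exact maximizers of (1) and do not address their computation or heavy-tailed responses.

## A Appendix

### A.1 Proofs of Main Results

**Proof of Theorem 1:**

*Step 1: Layers.* We use Goldstein's maximal coupling (see Rio, 2017, Chapter 8). For every $m$, there is a vector $(Z_1^*,\dots,Z_m^*)$ distributed as $(Z_1,\dots,Z_m)$ and independent of $(Z_{1-m},\dots,Z_0)$, with the following property. If $\tau$ is the last index at which the two vectors differ, with $\tau=0$ if there is none, then $\Pr(\tau\ge q)\le\beta(q)$ for all $q\ge1$.

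Take $J$ with $n\le2^J<2n$, and put $Z^J=(Z_1,\dots,Z_{2^J})$. Suppose that $Z^{j+1}$ consists of independent blocks of length $2^{j+1}$, each distributed as a stretch of the original process. In every block, keep the first half and replace the second by its coupled copy, using independent randomization. The result $Z^j$ has independent blocks of length $2^j$, again with the original law. In particular, $Z^0$ is i.i.d.

Fix $j<J$ and a power of two $q\le2^j$. Let $\tau_i$ be the coupling index in block $i$, and define
$$\Delta_i(g)=\frac{\mathbf 1\{q\le\tau_i<2q\}}{4q}\sum_t\{g(Z_t^{j+1})-g(Z_t^j)\}.$$
The sum is over those $t\le n$ among the first $2q$ positions of the second half of block $i$. Each $g(Z_t^{j+1})-g(Z_t^j)$ has mean zero, so telescoping gives
$$n(P_n-P)g=\sum_{t\le n}\{g(Z_t^0)-Pg\}+\sum_{j,q}4q\sum_i\{\Delta_i(g)-E\Delta_i(g)\}.\tag{8}$$

Each layer $(j,q)$ has these properties:

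- The $\Delta_i$ are independent linear functionals, and their number is $m\le n2^{-j}$.
- Each vanishes outside an event of probability at most $\beta(q)$.
- We have $|\Delta_i(g)|\le\max_S|g|$, where $S=\{Z_t^j,Z_t^{j+1}:t\le n\}$.
- We have $E\Delta_i(g)^2\le\delta^2$ for $g\in\mathcal G$, by Minkowski's inequality.

The first sum in (8) has the same properties with $q=1$ and $j=0$, and we treat it as one more layer.

*Step 2: One layer.* Suppose that $\beta(q)\ge\epsilon^2$. By symmetrization it suffices to bound $R=E\sup_g|\sum_i\sigma_i\Delta_i(g)|$, where the $\sigma_i$ are independent signs.

Condition on the layer, and let $K$ be the number of nonzero $\Delta_i$, so that $EK\le m\beta(q)$. At each scale $a$, partition $\mathcal G$ on $S$ as in Definition 1. Let $g_a\in\mathcal G$ represent the part containing $g$, with $0$ representing its own part. For $a>1$ use a single part and put $H(a)=0$.

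Fix a scale $\bar a\ge a_q$. Decompose $g$ into $g_{\bar a}$, the links $g_a-g_{2a}$ for $u_q\le a<\bar a$, and a remainder bounded by $2u_q$ on $S$. We use the standard fact that, for $M$ vectors of Euclidean norm at most $v$, one of which is zero, the expected maximal absolute sign sum is at most $Cv\sqrt{\log M}$.

The links at scale $a$ give at most $e^{2H(a)}$ vectors of norm at most $3a\sqrt K$. The functions $g_{\bar a}$ give at most $e^{H(\bar a)}$ vectors of squared norm at most $\sup_g\sum_i\Delta_i(g)^2$. By symmetrization and contraction, this supremum has expectation at most $m\delta^2+CR$. Hence
$$R\le2m\beta(q)u_q+C\sqrt{m\beta(q)}\sum_{u_q\le a<\bar a}a\sqrt{H(a)}+C\sqrt{H(\bar a)(m\delta^2+R)}.$$
Solving for $R$ gives
$$R\le C\Big[m\beta(q)u_q+\sqrt{m\beta(q)}\sum_{u_q\le a<\bar a}a\sqrt{H(a)}+\delta\sqrt{mH(\bar a)}+H(\bar a)\Big].\tag{9}$$

*Step 3: Summation.* Write $2^j=2^hq$, so that $m\le2^{-h}n/q$. Choose $\bar a=2^{\lfloor h/4\rfloor}a_q$, and let $\Sigma_q=\sum_{u_q\le a\le a_q}a\sqrt{H(a)}$.

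Since $H$ is nonincreasing, the sum in (9) is at most $C2^{h/4}\Sigma_q$. Also $\delta\sqrt{H(\bar a)}\le(\delta/\epsilon)\sqrt{\beta(q)}\,\Sigma_q$. Therefore
$$\frac{qR}n\le C\Big[2^{-h}\beta(q)u_q+2^{-h/4}\frac\delta\epsilon\sqrt{\frac{q\beta(q)}n}\,\Sigma_q+\frac{qH(\bar a)}n\Big].$$
Each value of $\bar a$ occurs for at most four values of $h$. Summing over $h\ge0$ gives the bracket in (5).

If $\beta(q)<\epsilon^2$, use $R\le m\beta(q)$ instead and sum over $h$. ∎

**Proof of Theorem 2:** Define
$$\omega(\delta)=E\sup_{f\in\Theta_n:\,\|f-f_0\|\le\delta}|(P_n-P)\{l(\cdot,f)-l(\cdot,f_0)\}|.$$
By M.2, Theorem 1 applies to these differences after we divide them by a constant and adjoin zero. Take $u_q=0$ if $\beta(q)\ge\epsilon$, and $u_q=\epsilon^2/\beta(q)$ otherwise.

Each middle term of (5) with $(q,a)\in\mathcal T_\epsilon$ is at most $\epsilon\delta$. The other middle terms have $a<\epsilon\le\beta(q)$. By the integral condition in (6), their sum for a given $q$ is at most $C\epsilon\delta\sqrt{w(q,\epsilon)/n}\le C\epsilon\delta$.

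Every remaining term is at most $\epsilon^2$, since $qH(a_q)=\epsilon^2w(q,a_q)$. Counting terms gives
$$\omega(\delta)\le C\epsilon\delta\log^2n\qquad(\delta\ge\epsilon).\tag{10}$$

Now let $f_*\in\Theta_n$ and $\delta_0\ge C\|f_*-f_0\|$. Suppose that $\delta/2<\|\hat f_n-f_0\|\le\delta$ with $\delta\ge2\delta_0$. Then (1) and M.2 give $(P_n-P)\{l(\cdot,\hat f_n)-l(\cdot,f_*)\}\ge c\delta^2$. By Markov's inequality,
$$\Pr(\|\hat f_n-f_0\|>\delta_0)\le C\sum_{i\ge1:\,2^i\delta_0\le4}\frac{\omega(2^i\delta_0)}{(2^i\delta_0)^2}.\tag{11}$$
Substituting (10) completes the proof. ∎

All our lower bounds come from the following construction.

**Lemma 1 (Signal Carried by Runs):** Let $\mu(A)=\pi>0$. Let $f_1,\dots,f_M$, with $M\ge2$, take values in $[-\frac12,\frac12]$ and satisfy $|f_i-f_1|\le a\mathbf 1_A$ $\mu$-almost everywhere, where $a\le2$. There is a universal $c>0$ such that, if
$$\pi a\le c\beta(q),\qquad n\le\frac{c\,q\min\{\pi,\beta(q)\}\log M}{(\pi a)^2}$$
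for some integer $q\ge1$, then $\frac12\min_{i\ne i'}\|f_i-f_{i'}\|$ is a lower bound for regression over these functions, under M.1(a) and with design $\mu$.

*Proof.* Put $\rho=\min\{\pi,\beta(q)/4\}$. Define laws for $(Y,X)$, with $Y\in\{-1,1\}$, as follows:

- Under $Q_i$, $X\sim\mu(\cdot\mid A)$ and $E[Y\mid X]=f_1+(\pi/\rho)(f_i-f_1)$.
- Under $Q_0$, $X\sim\{\mu-\rho\mu(\cdot\mid A)\}/(1-\rho)$ and $E[Y\mid X]=f_1$.

These conditional means lie in $[-\frac34,\frac34]$, because either $\rho=\pi$ or $\pi a/\rho\le4c$. The mixture $\rho Q_i+(1-\rho)Q_0$ has design $\mu$ and regression function $f_i$.

Choose $\theta$ with $1-(1-\theta)^q=\rho$, so that $q\theta\le2\rho$. Declare each integer time a *seed* independently with probability $\theta$, and attach to each seed an independent mark drawn from $Q_i$. If $(t-q,t]$ contains a seed, let $Z_t$ be the mark of the latest one. Otherwise draw $Z_t$ independently from $Q_0$. This process is stationary, and its marginal law is the mixture above.

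Its mixing coefficients vanish at lags $j\ge q$. For $j<q$, resample all the randomness attached to times $t\le0$. This makes the future independent of the original past. The future is unchanged unless one of the two versions has a seed in $(-q,0]$. The coefficient is therefore at most $2\rho\le\beta(q)\le\beta(j)$, and M.1(a) holds.

Only the marks depend on $i$. The expected number of seeds that can affect the sample is at most $2\rho(n/q+1)$. Each mark contributes Kullback-Leibler divergence at most $C(\pi a/\rho)^2$. The divergence between any two sample laws is thus at most
$$C(n/q+1)(\pi a)^2/\rho\le\tfrac14\log M$$
for small $c$. Fano's inequality if $M\ge4$, and Pinsker's inequality otherwise, show that every test errs with probability at least $1/4$ under some $i$. Apply this to the test that selects the $f_i$ nearest to the estimator. ∎

**Proof of Theorem 3(i):** If $\mathrm{fat}(\epsilon)=0$, any member of $\mathcal F$ is uniformly within $2\epsilon$ of $f_0$. Otherwise $N_{\rm fat}(\epsilon)\ge\epsilon^{-2}$, so $\epsilon\ge n^{-1/2}$. Put $\eta=8\epsilon$ and $n'=\lfloor n/3\rfloor$. We may assume $\eta\le1/100$, since the claim is otherwise trivial.

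By Alon et al. (1997), the logarithm of the supremum-norm covering number of $\mathcal F$ at radius $a$, on $2n$ points, is at most $C\,\mathrm{fat}(a/4)\log^2(n/a)$. Hence $H(a)=C\,\mathrm{fat}(a/8)\log^2n$ is an entropy bound at scales $a\ge\eta$. The map $(q,a)\mapsto(q,a/8)$ sends $\mathcal T_\eta$ into $\mathcal T_\epsilon$. The hypothesis therefore gives $4N_H(\eta)\le n'$.

Let $\Theta_n$ be a maximal subset of $\mathcal F$ whose members pairwise differ by more than $\eta$ at some point of $X_1,\dots,X_{n'}$. Then $\log|\Theta_n|\le H(\eta)$, and some $f_*\in\Theta_n$ is within $\eta$ of $f_0$ at all these points.

*Approximation error.* We first record a standard inequality. If $\mu_m$ is the empirical law of $m\le n$ independent draws from $\mu$, then for $a\ge\eta$,
$$E\sup_{g\in\mathcal F-f_0}\{\mu(|g|>3a)-3\mu_m(|g|>a)\}\le2H(a)/m.\tag{12}$$
To prove it, replace $\mu$ by the empirical law of a second sample, using Jensen's inequality. Partition the class at scale $a$ on the $2m$ points. Let $e_i$ and $e_i'$ indicate that the representative of $g$ exceeds $2a$ in absolute value at the $i$th point of the first and second sample. The expression is then at most $m^{-1}\sum_i(e_i'-3e_i)$. Under a random swap of the two points, $\exp\{(e_i'-3e_i)/2\}$ has mean at most 1. The exponential bound for a maximum over $e^{H(a)}$ representatives gives (12).

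Fix $a\in[\eta,1]$. If $H(a)=0$, then $|f_*-f_0|\le a$ everywhere. Otherwise $H(a)\ge1$, and we let $q$ be the largest integer with $\beta(q)\ge\eta^2/a^2$. The pair $(q,\eta/\sqrt{\beta(q)})\in\mathcal T_\eta$ shows that $qH(a)/\eta^2\le N_H(\eta)$.

Keep every $(q+1)$th point of $X_1,\dots,X_{n'}$, which leaves $m\ge cH(a)/\eta^2$ points. Successive applications of the coupling replace them by an i.i.d. sample, changing each with probability at most $\beta(q+1)<\eta^2/a^2$. The inequality $|f_*-f_0|>a$ can hold only at changed points. So (12) gives
$$E\,\mu(|f_*-f_0|>3a)\le C\eta^2/a^2.$$
Summing over $a=\eta,2\eta,\dots$ yields $E\|f_*-f_0\|^2\le C\eta^2\log n$.

*Estimation error.* Run least squares over $\Theta_n$ on observations $2n'+1,\dots,3n'$. We have $\beta(n')<\eta$, since otherwise $(n',\eta)\in\mathcal T_\eta$ would give $N_H(\eta)\ge n'/\eta$. At a cost of $1/100$ in probability, these observations can therefore be treated as independent of the first $n'$.

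Condition on the first $n'$ observations. Theorem 2 applies with entropy bound $2H(\max\{a,\eta\})$. Markov's inequality for the approximation error completes the proof. ∎

**Proof of Theorem 3(ii):** Choose $(q,a)\in\mathcal T_\epsilon$ and a set $A$ of $v\ge1$ points, shattered at scale $a$, such that $n\le2c\,q\beta(q)a^2v/(\Lambda\epsilon^4)$. Shattering gives $2^v$ functions at mutual distance at least $2a$ in the supremum norm on $A$.

For each $b=2^{-j}\in[a,1]$, let $M_b$ be the largest number of these functions that lie in one ball of radius $b$ and have mutual distances greater than $b/2$. The functions in any ball of radius $b$ are covered by $M_b$ balls of radius $b/2$. Iterating gives $2^v\le\prod_bM_b$. Hence some $b\ge a$ has $\log M_b\ge c_1v/\Lambda$. Fix such a family.

Let $t=\lfloor c_2v/\Lambda^2\rfloor$. Call two members close if they differ by more than $b/4$ at no more than $t$ points. At each point of $A$, split the range of the family into four intervals of length $b/2$. A member close to a given one is determined by a set of $t$ points containing the exceptional ones, together with its interval at each of them. For small $c_2$, each member is therefore close to at most $\binom vt4^t\le\sqrt{M_b}$ members.

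Greedy selection now gives $M\ge\max\{2,\sqrt{M_b}\}$ functions. Any two differ by at most $2b$ on $A$, and by more than $b/4$ on a fraction at least $c_2/\Lambda^2$ of $A$.

Put mass $\pi=c_3\epsilon^2/b^2$ uniformly on $A$, and the rest at the common point. Since $b\ge a\ge\epsilon^2/\beta(q)$, we have $2\pi b\le2c_3\beta(q)$. Since $\beta(q)a^2\le\epsilon^2$, we also have
$$\frac{q\min\{\pi,\beta(q)\}\log M}{(2\pi b)^2}\ge c_4\frac{q\beta(q)a^2v}{\Lambda\epsilon^4}.$$
Lemma 1 applies with amplitude $2b$ when $c_3$, and then $c$, are small. The functions are separated by at least $c_5\sqrt\pi\,b/\Lambda=c_6\epsilon/\Lambda$. ∎

**Proof of Corollary 1:** Take $\epsilon=Cn^{-1/\kappa}$ and a minimal supremum-norm $\epsilon$-net, so that $H(a)=C\max\{a,\epsilon\}^{-p}$. On $\mathcal T_\epsilon$,
$$w(q,a)\asymp\epsilon^{-4}q^{1-\xi}a^{2-p}.$$
In logarithmic coordinates, $\mathcal T_\epsilon$ lies within a bounded distance of the triangle with vertices $(1,\epsilon)$, $(\epsilon^{-1/\xi},\epsilon)$ and $(\epsilon^{-2/\xi},1)$. The values of $w$ there are of order $\epsilon^{-2-p}$, $\epsilon^{-1-p-1/\xi}$ and $\epsilon^{-2-2/\xi}$. Hence $N_H(\epsilon)\le n$, and Theorem 2 gives the upper bound with $\log^2n$.

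Suppose the maximizing vertex is unique. Then $w/n$ decays geometrically in the logarithmic distance from it. Consequently $\sum(w/n)^t\le C_t$ for every $t>0$, where the sum is over the dyadic pairs in $\mathcal T_\epsilon$.

For $\beta(q)\ge\epsilon$ keep $u_q=0$. For $\epsilon^2\le\beta(q)<\epsilon$, put $v=\epsilon^2/\beta(q)$ and $\lambda_q=(w(q,v)/n)^{1/(p+2)}$, and take $u_q=\lambda_qv$. Then $\beta(q)u_q=\lambda_q\epsilon^2$. The middle terms of (5) with $u_q\le a<v$ sum to at most
$$C\epsilon\delta\lambda_q^{-p/2}\sqrt{w(q,v)/n}=C\epsilon\delta\lambda_q.$$
Also $\sum_{a\ge a_q}H(a)\le CH(a_q)$, and the first sum in (5) is $O(\epsilon^2)$. Thus $\omega(\delta)\le C\epsilon\delta$, and (11) gives the rate without logarithms.

For the lower bound, let $a$ be small. Disjoint bumps give members of $\mathcal F$ that take the values $0$ and $a$ freely on a set $A$ of at least $ca^{-p}$ points, and vanish at one further point. The Varshamov-Gilbert bound selects $M$ of them, with $\log M\ge ca^{-p}$, that pairwise differ on a fixed fraction of $A$. Put mass $\pi$ uniformly on $A$ and the rest at the further point. Apply Lemma 1 with $(\pi,a,q)$ equal to
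$$(1,c\epsilon,1),\qquad(1,c\epsilon,\lfloor\epsilon^{-1/\xi}\rfloor),\qquad(\epsilon^2,c,\lfloor\epsilon^{-2/\xi}\rfloor).$$
For any small $\epsilon$, these give a lower bound of order $\epsilon$ whenever $n$ is at most a small multiple of the corresponding vertex value. ∎

### A.2 Proofs for Sieve KANs

**Proof of Theorem 4:** Use (3) in (5), with $\epsilon=\epsilon_n$ and $u_q=0$. Only $q\le q_*:=(\beta_0/\epsilon^2)^{1/\xi}$ enter the bracket. Put
$$x_q=\frac{q^{1-\xi/(2r)}}{n\epsilon^{2+1/r}},\qquad y_q=\frac{q\log d}{n\epsilon^2}.$$
The bracket is at most
$$C\epsilon\delta(\sqrt{x_q}+\sqrt{y_q})+C\epsilon^2\{x_q+y_q\log(2q_*/q)\}.$$
By (7), $x_1$, $x_{q_*}$ and $y_{q_*}$ are bounded. If $\xi\ne2r$, both sequences are geometric along dyadic $q$, with ratios different from 1. Summation gives $\omega(\delta)\le C\epsilon\delta$. If $\xi=2r$, it costs a factor $\log n$. Now apply (11) and (3).

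For the lower bound involving $\log d$, take $f_j(x)=c(x_j-x_1)$ for $j=1,\dots,d$. Let $\mu$ mix the uniform law on the cube, with weight $\pi$, and the uniform law on its diagonal. Its marginals are uniform. The functions vanish on the diagonal, and their squared distances are $c^2\pi/6$. Lemma 1 applies with $A$ the complement of the diagonal, $\pi=c(\log d/n)^{\xi/(\xi+1)}$ and $q=\lfloor\pi^{-1/\xi}\rfloor$.

The other term of (7) is the classical univariate lower bound for independent data. It is also the case $(x,y)=(0,1)$ of the calculation below, using the functions $\Psi_\sigma(x_1)$ and the uniform design. ∎

**Proof of Theorem 5:**

*Upper bound.* Consider the differences $g=f-f_0$, with $f\in\mathcal K_n\cup\{f_0\}$ and $\|g\|\le\delta$. Their derivatives up to order $r$ are uniformly bounded. We claim that they have entropy bound
$$C\delta^2a^{-2-d/r}\log(e/a).\tag{13}$$

Divide $[0,1]^d$ into cubes of side $h\asymp c_1a^{1/r}$. Call a cube active for $g$ if $|g(x)|>a/2$ at some point $x$ of the cube that lies in the support of $\mu$. Let $T$ be the Taylor polynomial of degree $r-1$ at such an $x$.

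By the multivariate Remez inequality (Brudnyi and Ganzburg, 1973), the fraction of a ball on which $|T|\le\theta\sup|T|$ tends to zero with $\theta$, uniformly over nonzero polynomials of this degree. So M.4 gives a constant $\theta>0$ such that $|T|\ge\theta a/2$ on a set of $\mu$-mass at least $c_0h^d/2$ within distance $h$ of $x$. On that set $|g-T|\le Ch^r$, and hence $|g|\ge\theta a/4$ if $c_1$ is small.

These sets have bounded overlap, so at most $C\delta^2a^{-2}h^{-d}$ cubes are active. Record their positions, and the Taylor coefficients at their centers rounded to multiples of $ca$. Two functions with the same record differ by at most $a$ on the support. Each active cube adds $C\log(e/a)$ to the logarithm of the number of records. This proves (13).

Put $\eta=\delta/\log^4n$ and suppose that $\eta\ge1/n$. Combining (3) and (13), we may use
$$H(a)=C\min\{a^{-1/r},\ \eta^2a^{-2-d/r}\log^9n\}.$$
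For $a\le\eta$ the minimum is the first term, so the integral condition in (6) holds at $\eta$.

On $\mathcal T_\eta$, the assumption $\xi\ge1$ gives $q\beta(q)\le C\beta(q)^{1-1/\xi}\le C(\eta/a)^{2-2/\xi}$. Therefore
$$N_H(\eta)\le C\log^9n\ \sup_a\ \eta^{-2}(a/\eta)^{2/\xi}\min\{a^{-1/r},\eta^2a^{-2-d/r}\}.$$
The first branch increases in $a$ because $\xi<2r$. The second decreases because $\xi\ge1$. They meet where $\eta^2=a^{2+(d-1)/r}$, which gives
$$N_H(\eta)\le C\eta^{-2/\gamma(d-1,1)}\log^9n.$$

This is at most $n$ for all $\delta\ge\delta_0:=n^{-\gamma(d-1,1)/2}\log^Cn$. The proof of (10) uses only the entropy of the ball of radius $\delta$, so it gives $\omega(\delta)\le C\delta^2/\log^2n$. The sum in (11) has $O(\log n)$ terms and tends to zero.

*Lower bounds.* Suppose that, for all large integers $G$, there is a family as in Lemma 1 with
$$a\asymp G^{-r},\qquad\pi\asymp G^{-x},\qquad\log M\asymp G^y,\qquad\min_{i\ne i'}\|f_i-f_{i'}\|^2\asymp\pi a^2.$$
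Take $q=\lfloor\pi^{-1/\xi}\rfloor$, so that $\beta(q)\ge\pi$. Lemma 1 applies whenever $n\le cG^{2r+x+x/\xi+y}$, and gives the lower bound $cn^{-\gamma(x,y)/2}$. It remains to construct three such families.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,\frac12)$ and equal to 1 on $[\frac18,\frac38]$. For a binary vector $\sigma$, put
$$\Psi_\sigma(u)=cG^{-r}\sum_{G/4\le i\le G/2}\sigma_i\psi(Gu-i).$$
This is an admissible edge. In each construction, $\sigma$ ranges over a Varshamov-Gilbert code. Its words pairwise differ in a fixed fraction of coordinates, and its log-cardinality is proportional to the word length.

*Regular design, $(x,y)=(d-1,1)$.* Take $f_\sigma=\Psi_\sigma(x_1+x_2)$. For each $i$ in the sum, remove the slab $0<G(x_1+x_2)-i<\frac12$ from the unit cube. Then put back one cube of side $1/(8G)$ on which $\psi(G(x_1+x_2)-i)=1$. Let $\mu$ be uniform on the resulting set, and let $A$ be the union of the small cubes. Then $\pi\asymp G^{1-d}$, the functions vanish on the rest of the support, and the required separation holds.

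The support has volume at least $1/2$, so the density is at most 2. It is a union of convex pieces, and each point of a piece is within $C/G$ of a ball of radius $c/G$ in that piece. Convexity gives the mass bound in M.4 for $h\le C'/G$. Every point of the unit cube is also within $C/G$ of such a ball, which gives the bound for larger $h$.

*Uniform design, $(x,y)=(d-1,1/r)$.* Let $m=\lfloor cG^{1/r}\rfloor$ and define
$$\phi_\sigma(u)=G^{-1}\sum_{0\le i<m}\sigma_i\psi(mu-i),\qquad f_\sigma=cG^{-r}\psi\big(G\{\phi_\sigma(x_1)+x_2+\dots+x_d\}\big).$$
These edges are admissible. Since $\phi_\sigma\ge0$, all $f_\sigma$ vanish outside $A=\{x_2+\dots+x_d\le1/G\}$, which has mass of order $G^{1-d}$.

Suppose that $\sigma_i=1$, $\sigma_i'=0$ and $\psi(mx_1-i)=1$. Then $f_\sigma=0$, while $f_{\sigma'}=cG^{-r}$ on a fixed fraction of the section of $A$ at $x_1$. This gives the separation.

*Uniform design, $(x,y)=(1/r,1)$.* Let $h=CG^{-1/r}$ and $b(u)=\psi(u/h)/(2G)$, which is admissible for large $C$. Take the two-unit networks
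$$f_\sigma=\Psi_\sigma(x_1+b(x_2))-\Psi_\sigma(x_1).$$
They vanish outside $A=\{x_2\le h\}$. On a fixed fraction of $A$ we have $b(x_2)=1/(2G)$, and there the two terms have disjoint supports in $x_1$. This gives the separation. ∎

**Proof of Corollary 2:** Suppose that $\xi>1$. Decreasing $\xi$ if necessary, assume $1<\xi<2$. By Theorem 4, both nuisance errors are $O_P(\epsilon_n)$, with $\epsilon_n^2=o(n^{-1/2})$.

Put $h_1=m_0-\hat m$ and $h_2=\ell_0-\hat\ell-\alpha_0h_1$. Then
$$\hat\alpha-\alpha_0=\frac{P_n[UV]+P_n[Vh_2+Uh_1+h_1h_2]}{P_n[V^2]+P_n[2Vh_1+h_1^2]}.$$

Let the two fitted functions range over the elements of $\mathcal K_n$ within $K\epsilon_n$ of their targets, for fixed $K\ge1$. The two remainder terms then range over bounded classes with $L_2(P)$ radius $O(K\epsilon_n)$ and entropy of the order in (3). Their means are $O(K^2\epsilon_n^2)$, because $U_t$ and $V_t$ have conditional mean zero given $W_t$. The evaluation of (5) in the proof of Theorem 4 bounds their expected uniform deviations by $CK\epsilon_n^2$.

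Both remainders are therefore $O_P(\epsilon_n^2)=o_P(n^{-1/2})$. The ergodic theorem applies to $P_n[V^2]$. The central limit theorem for bounded stationary sequences with summable strong mixing coefficients (Ibragimov, 1962) applies to $P_n[UV]$. This proves the limit.

For $\xi<1$, take $W_t$ constant and $D_t$ marginally a fair sign, so that $m_0=\ell_0=0$. Apply Lemma 1 with covariate $D_t$, regression functions $0$ and $aD_t$, $\pi=1$, $a=c\beta(q)$ and $q=\lceil Cn^{1/(\xi+1)}\rceil$. It gives the lower bound $cn^{-\xi/(\xi+1)}$ for $\alpha_0$, which is of larger order than $n^{-1/2}$. ∎
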